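\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title[A Capacity Law for the Controlled LLG Equation]{A Capacity Law for the Long-Time Control of the 2D Landau-Lifshitz-Gilbert Equation on Simply Connected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau-Lifshitz-Gilbert equation with exchange energy, unit coefficients and a distributed external field (the control) on a smooth, bounded, simply connected planar domain with Neumann boundary condition. We determine how long a magnetization pattern can be maintained, up to a small $L^2$ error, with total control energy at most $E$. As $E\to\infty$ and then the error tends to zero, the logarithm of this time, divided by $E$, tends to $1/\mathcal C$. Here $\mathcal C$ is the least capacity of a set outside which the pattern is constant. For static or slowly varying targets, we also find the limit of the optimal tracking cost per unit time when $E$ and the horizon $T$ tend to infinity and $E/\log T$ converges. For static targets the limit is a shape optimization problem with a capacity constraint. The initial data need not be small. The proofs rest on a lower bound for the tension field with a sharp exponent and on explicit, almost stationary states.
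\end{abstract}
\maketitle

\section{Introduction}

A ferromagnet stores information as a spatial pattern of its magnetization, which evolves by the Landau-Lifshitz-Gilbert (LLG) equation. The exchange interaction tends to erase such a pattern. An applied magnetic field can both write it and keep it in place. We study how long the pattern can be kept with a limited supply of control energy.

Throughout the paper, $\Omega\subset\mathbb R^2$ is smooth, bounded and simply connected. We use the model of Patnaik and Sakthivel \cite{PS}. The effective field is $\Delta m+u$, the damping and gyromagnetic constants equal one, and the magnetization $m:\Omega\times[0,T]\to\mathbb S^2$ solves
\begin{equation}\label{LLG}
\begin{cases}
m_t=m\times(\Delta m+u)-m\times\big(m\times(\Delta m+u)\big)&\text{in }\Omega\times(0,T),\\
\partial_\nu m=0&\text{on }\partial\Omega\times(0,T),\\
m(\cdot,0)=m_0&\text{in }\Omega.
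\end{cases}
\end{equation}
The initial state is fixed, with $m_0\in H^2(\Omega;\mathbb S^2)$ and $\partial_\nu m_0=0$. Given square integrable targets $m_d$ and $m_\Omega$, the problem posed in \cite{PS} is to minimize
\begin{equation}\label{J}
\mathcal J(m,u)=\frac12\int_0^T\|m-m_d\|_{L^2(\Omega)}^2dt+\frac12\|m(T)-m_\Omega\|_{L^2(\Omega)}^2+\frac12\int_0^T\|u\|_{H^1(\Omega)}^2dt
\end{equation}
over regular solutions of \eqref{LLG}, under a bound on the control energy:
\begin{equation}\label{budget}
\int_0^T\!\!\int_\Omega|u|^2\,dx\,dt\le E.
\end{equation}

For small $E$ and small $\|\nabla m_0\|_{L^2(\Omega)}$, global regularity, existence of an optimal control and a first-order optimality condition were obtained in \cite{PS}, building on \cite{CF}. The later paper \cite{PS2} adds the $L^4$ norm of $\nabla m$ to the cost. Optimal control in one dimension was analyzed in \cite{DKPS}, and minimal switching times of uniformly magnetized samples in \cite{CCFP}. Local exact controllability on the two-dimensional torus was proved for small energy in \cite{JT}. For the controlled harmonic map heat flow, see \cite{CX,X}.

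The constraint \eqref{budget} limits the total energy and not the power. It therefore raises a question which, to our knowledge, has not been considered: \emph{for how long does a given amount $E$ last?} Freezing a fixed non-equilibrium state consumes energy at a fixed rate, which suggests a time proportional to $E$. On an interval no control does better (Remark \ref{R1}). In two dimensions the answer is exponential in $E$, and we compute the exponent.

{\bf Retention Time of a Pattern.} Let $v:\Omega\to\mathbb S^2$ be measurable. Let $\mathcal C(v)$ be the least capacity, relative to $\Omega$, of a set outside which $v$ is constant. For large $E$ and small $L^2$ tolerance, the longest time for which $v$ can be maintained satisfies
\begin{equation}\label{law}
\log(\text{retention time})\sim\frac{E}{\mathcal C(v)},
\end{equation}
in the sense of Theorem \ref{RET}. The exponent depends only on the set that the pattern occupies. It does not depend on the regularity or complexity of what is written there.

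{\bf Long-Time Limit of \eqref{LLG}--\eqref{budget}.} Let $T,E\to\infty$ with $E/\log T\to\kappa$, and let the target be static or vary on the time scale $T$. Theorem \ref{OCP} gives the limit of $T^{-1}\inf\mathcal J$. For a static target of unit length and finite $\kappa$, nearly optimal states reproduce the target, for most of the time, on a best possible set of capacity at most $\kappa$, and are almost uniform elsewhere.

The upper bound in \eqref{law} comes from an inequality between the tension field, the exchange energy and the capacity of level sets (Theorem \ref{CAP}). It is a quantitative Neumann counterpart of Lemaire's theorem \cite{Le} that harmonic maps of the disc with constant boundary values are constant. Its proof begins with his Hopf differential argument. Lower bounds for the tension field of maps into $\mathbb S^2$ near bubble trees of bounded energy were proved by Topping \cite{To}. Here we need the exact dependence on the energy as it tends to infinity.

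For the lower bound we use the fact that meromorphic functions solve the static equation \cite{BP}. By Runge's theorem they approximate every pattern, but they violate the Neumann condition. We therefore enclose the pattern by a wall along which the magnetization winds $N$ times. The wall can be created with control energy close to $8\pi N$, and it makes the violation exponentially small in $N$. Two further known ideas enter. Condenser capacity governs how well rational functions separate two sets, as in Gonchar's work on Zolotarev's problem \cite{Go}. Also, the cheapest way to gain energy is to run backwards the flow with opposite precession, a device from the theory of thermal switching \cite{KRV,BHL,BGL}.

Section 2 fixes the notation and states the theorems. Section 3 proves the capacity inequality, and Section 4 constructs the controls. The two are combined in Section 5.

\section{Function Spaces and Main Results}

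\subsection{Function Spaces and Inequalities}
We identify $\mathbb R^2$ with $\mathbb C$ and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. We fix a conformal map $\phi$ of $\Omega$ onto the unit disc $\mathbb D$. By the Kellogg-Warschawski theorem it extends to a smooth diffeomorphism of the closures. The \emph{tension field} of a map $m:\Omega\to\mathbb S^2$ is
$$\tau(m)=\Delta m+|\nabla m|^2m=-m\times(m\times\Delta m).$$
Composition with $\phi$ preserves Dirichlet integrals and the Neumann condition. It changes the $L^2$ norms of functions and of tension fields by bounded factors.

\begin{Def}
A \emph{path} on a bounded interval $I$ is a map
$$m\in L^2(I;H^3(\Omega))\cap H^1(I;H^1(\Omega))\subset C(\bar I;H^2(\Omega))$$
with $|m|=1$ and $\partial_\nu m=0$. The set $\mathcal A(T,E)$ of \emph{admissible pairs} consists of all $(m,u)$ such that $m$ is a path on $(0,T)$, $u\in L^2(0,T;H^1(\Omega))$, and \eqref{LLG} and \eqref{budget} hold.
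\end{Def}

These are the admissible pairs of \cite{PS}, except that $E$ and $\nabla m_0$ need not be small. Paths which agree at a common endpoint can be concatenated. For a path $m$, set
$$U[m]=\tfrac12(m_t-m\times m_t)-\tau(m).$$
We call $\int_I\|U[m]\|^2dt$ the \emph{cost} of the path and $\int_I\|\nabla U[m]\|^2dt$ its \emph{gradient cost}.

\begin{Lem}\label{basic}
Every path solves the differential equation in \eqref{LLG} with $u=U[m]\in L^2(I;H^1(\Omega))$. If $(m,u)\in\mathcal A(T,E)$ and $E_*=E+\|\nabla m_0\|^2$, then
\begin{equation}\label{energy}
\sup_{0\le t\le T}\|\nabla m(t)\|^2\le E_*,\qquad\int_0^T\|\tau(m)\|^2dt\le2E_*.
\end{equation}
\end{Lem}
\begin{proof}
On the tangent plane at $m$, the operator $J=m\times$ is a rotation by a right angle. The equation reads $m_t=(1+J)(\tau(m)+u^\top)$, where $u^\top$ is the tangential part of $u$. Since $(1+J)^{-1}=\frac12(1-J)$, it is equivalent to $u^\top=U[m]$. The regularity of $U[m]$ follows from $\|fg\|_{H^1}\le C\|f\|_{H^2}\|g\|_{H^1}$. Finally,
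$$\frac d{dt}\|\nabla m\|^2=-2\int_\Omega\tau(m)\cdot m_t\,dx\le-2\|\tau(m)\|^2+2\sqrt2\,\|\tau(m)\|\,\|u\|.$$
The right-hand side is at most $\|u\|^2$, and also at most $2\|u\|^2-\|\tau(m)\|^2$.
\end{proof}

We use the inverse stereographic projection
$$\Pi(w)=\frac{(2\operatorname{Re}w,\ 2\operatorname{Im}w,\ 1-|w|^2)}{1+|w|^2},\qquad\Pi(0)=e_3,\quad\Pi(\infty)=-e_3.$$
The maps $\Pi(w)$ and $\Pi(1/w)$ differ by a fixed rotation, and $|D^j\Pi(w)|\le C_j(1+|w|)^{-j-1}$ for $j\ge1$. The differential $d\Pi_w$ multiplies lengths by $2/(1+|w|^2)$ and turns multiplication by $i$ into $J$. For $m=\Pi(V)$, the standard formula for the tension field gives
\begin{gather}
\tau(m)=d\Pi_V\big(\mathcal L(V)\big),\qquad\mathcal L(V)=\Delta V-\frac{2\bar V\,\nabla V\cdot\nabla V}{1+|V|^2},\label{L}\\
|U[m]|=\frac2{1+|V|^2}\Big|\frac{1-i}2V_t-\mathcal L(V)\Big|.\label{U}
\end{gather}
Here $\nabla V\cdot\nabla V=4V_zV_{\bar z}$.

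\subsection{Main Results}
For a measurable set $A\subset\Omega$ and a \emph{pattern} $v\in L^2(\Omega;\mathbb S^2)$, define
$$\capa A=\inf\big\{\|\nabla h\|^2:\ h\in H^1_0(\Omega),\ h\ge1\text{ a.e. in }A\big\},\qquad
\mathcal C(v)=\inf_{p\in\mathbb S^2}\capa\{v\ne p\},$$
with $\inf\emptyset=\infty$. For $\kappa\in[0,\infty]$ and $\mu\in L^2(\Omega;\mathbb R^3)$, let
$$X_\kappa=\{v\in L^2(\Omega;\mathbb S^2):\mathcal C(v)\le\kappa\},\qquad D_\kappa(\mu)=\inf_{v\in X_\kappa}\|v-\mu\|.$$
Thus $X_0$ consists of the constant patterns and $X_\infty$ of all patterns. Each function $D_\kappa$ is $1$-Lipschitz.

\begin{Thm}[Capacity Inequality]\label{CAP}
There is a constant $C_0=C_0(\Omega)$ with the following property. For every $m\in H^2(\Omega;\mathbb S^2)$ with $\partial_\nu m=0$, there is $p\in\mathbb S^2$ such that, whenever $\eta,\kappa\in(0,\infty)$ and $\capa\{|m-p|\ge\eta\}\ge\kappa$,
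\begin{equation}\label{capineq}
\|\tau(m)\|\ge\frac{\eta^2}{C_0(1+\|\nabla m\|)}\exp\Big(-\frac{\|\nabla m\|^2+2}{2\kappa}\Big).
\end{equation}
\end{Thm}

The \emph{retention time} $T_\varepsilon(v,E)$ is the supremum of the lengths of intervals $I\subset[0,T]$ on which $\|m(t)-v\|\le\varepsilon$, taken over all $T>0$ and all $(m,u)\in\mathcal A(T,E)$. The energy needed to write the pattern, starting from $m_0$, is thus counted in $E$.

\begin{Thm}[Retention Time]\label{RET}
Let $v\in L^2(\Omega;\mathbb S^2)$ and $0<\kappa<\infty$.
\begin{enumerate}
\item[(i)] If $\kappa>\mathcal C(v)$ and $\varepsilon>0$, then $T_\varepsilon(v,E)\ge e^{E/\kappa}$ for all large $E$.
\item[(ii)] If $\kappa<\mathcal C(v)$ and $\varepsilon>0$ is small enough, then $T_\varepsilon(v,E)\le e^{E/\kappa}$ for all large $E$.
\end{enumerate}
\end{Thm}

\begin{Thm}[Long-Time Limit]\label{OCP}
Fix $\mu\in L^2(0,1;L^2(\Omega;\mathbb R^3))$ and $m_\Omega\in L^2(\Omega;\mathbb R^3)$, and let $m_d(x,t)=\mu(x,t/T)$. Suppose that $E=E(T)\to\infty$ and $E/\log T\to\kappa\in[0,\infty]$ as $T\to\infty$.
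\begin{enumerate}
\item[(i)] The set $\mathcal A(T,E)$ is nonempty for large $T$, and
\begin{equation}\label{limit}
\lim_{T\to\infty}\frac1T\inf_{\mathcal A(T,E)}\mathcal J=\frac12\int_0^1D_\kappa(\mu(s))^2\,ds.
\end{equation}
In particular, the infimum is $o(T)$ if and only if $\mu(s)\in X_\kappa$ for a.e. $s$.
\item[(ii)] Let $\mu$ be independent of $s$, $|\mu|=1$ and $\kappa<\infty$. Then the limit equals
\begin{equation}\label{shape}
\min\Big\{\int_{\Omega\setminus A}(1-\mu\cdot p)\,dx:\ p\in\mathbb S^2,\ \capa A\le\kappa\Big\}.
\end{equation}
Let $\Sigma$ be the set of patterns $\mu\mathbf 1_A+p\mathbf 1_{\Omega\setminus A}$ with $(A,p)$ minimizing \eqref{shape}. If $(m^T,u^T)\in\mathcal A(T,E)$ and $\mathcal J(m^T,u^T)\le\inf_{\mathcal A(T,E)}\mathcal J+o(T)$, then
$$\frac1T\int_0^T\dist_{L^2}\big(m^T(t),\Sigma\big)^2dt\to0.$$
\end{enumerate}
\end{Thm}

For example, let $\Omega=\mathbb D$, and let $v$ be a single reversed bit, equal to $-e_3$ for $|x|<r$ and to $e_3$ elsewhere. Then $\mathcal C(v)=2\pi/\log(1/r)$, and \eqref{law} gives a retention time of about $r^{-E/2\pi}$. By symmetrization, $\capa A\le\kappa$ implies $|A|\le\pi e^{-4\pi/\kappa}$, with equality for a concentric disc. For $\mu=v$ and $r^2\le1/2$, the limit \eqref{shape} is therefore $2\pi(r^2-e^{-4\pi/\kappa})^+$.

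\begin{Rem}\label{R1}
On an interval, $\partial_x|m_x|^2=2\tau(m)\cdot m_x$ and the Neumann condition give $\|m_x\|_{L^\infty}\le C\|\tau(m)\|$. By \eqref{energy}, a nonconstant pattern then has retention time $O(E)$ for small $\varepsilon$. In the plane, simple connectivity cannot be dropped: on an annulus centered at the origin, $(x/|x|,0)$ is an equilibrium with $\mathcal C=\infty$.
\end{Rem}

\begin{Rem}
Theorem \ref{OCP} concerns the infimum and nearly optimal pairs. We do not assert that the infimum is attained for large $E$. The controls constructed below are open-loop, and we make no claim about the stability of their trajectories.
\end{Rem}

\section{The Capacity Inequality and Its Consequences}

\subsection{A Lower Bound for the Tension Field}
\begin{proof}[Proof of Theorem \ref{CAP}]
By conformal invariance we may assume that $\Omega=\mathbb D$. We write $\tau=\tau(m)$ and let $p$ be the value of $m$ at some boundary point.

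\noindent Step 1: \textit{The Hopf differential}

Let $\Phi=4m_z\cdot m_z=|\partial_1m|^2-|\partial_2m|^2-2i\,\partial_1m\cdot\partial_2m$. It belongs to $W^{1,r}(\mathbb D)$ for $r<2$. We have $\Phi_{\bar z}=2\tau\cdot m_z$, so $\|\Phi_{\bar z}\|_{L^1}\le\|\tau\|\,\|\nabla m\|$. On the unit circle, the Neumann condition gives $z^2\Phi=-|m_\theta|^2$. By Stokes' theorem,
$$\int_{\partial\mathbb D}|\Phi|\,d\theta=\int_{\partial\mathbb D}|m_\theta|^2d\theta=\Big|\oint_{\partial\mathbb D}z\Phi\,dz\Big|\le2\|\tau\|\,\|\nabla m\|.$$
The Cauchy-Pompeiu formula now yields
$$\|\Phi\|_{L^1(\mathbb D)}\le C\big(\|\Phi\|_{L^1(\partial\mathbb D)}+\|\Phi_{\bar z}\|_{L^1(\mathbb D)}\big)\le C\|\tau\|\,\|\nabla m\|.$$
Put $f=1-m\cdot p=\frac12|m-p|^2\in[0,2]$. On $\partial\mathbb D$ we have $f\le\pi\int_{\partial\mathbb D}|m_\theta|^2d\theta$. Hence there is a constant $C_1$ such that every $\delta>C_1\|\tau\|(1+\|\nabla m\|)$ satisfies
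\begin{equation}\label{delta}
\|\Phi\|_{L^1(\mathbb D)}+\|\tau\|_{L^1(\mathbb D)}\le\delta,\qquad f\le\delta\ \text{ on }\partial\mathbb D.
\end{equation}

\noindent Step 2: \textit{A differential inequality}

The largest eigenvalue of the matrix $(\partial_jm\cdot\partial_km)$ is $\frac12(|\nabla m|^2+|\Phi|)$. The component of $p$ tangent to the sphere at $m$ has squared length $f(2-f)$. Therefore
$$|\nabla f|^2\le\tfrac12\big(|\nabla m|^2+|\Phi|\big)f(2-f),\qquad\Delta f=|\nabla m|^2(1-f)-\tau\cdot p.$$
It follows that $g=\log(f+\delta)\in H^2(\mathbb D)$ satisfies
\begin{align}
-\Delta g=\frac{|\nabla f|^2}{(f+\delta)^2}-\frac{\Delta f}{f+\delta}
&\le\frac{\frac12|\nabla m|^2(2-f)+|\Phi|-|\nabla m|^2(1-f)+|\tau|}{f+\delta}\nonumber\\
&=\frac{\frac12|\nabla m|^2f+|\Phi|+|\tau|}{f+\delta}\le\frac12|\nabla m|^2+\frac{|\Phi|+|\tau|}\delta.\label{diff}
\end{align}

\noindent Step 3: \textit{Truncation}

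Let $M=\log(\eta^2/4\delta)$, and suppose first that $M>0$. By \eqref{delta}, the function
$$h=\min\big\{1,\ M^{-1}(g-\log2\delta)^+\big\}$$
belongs to $H^1_0(\mathbb D)$. It equals one where $|m-p|\ge\eta$. Using \eqref{diff}, \eqref{delta} and $0\le h\le1$, we get
$$M\kappa\le M\|\nabla h\|^2=\int_{\mathbb D}\nabla g\cdot\nabla h\,dx=-\int_{\mathbb D}h\,\Delta g\,dx\le\frac12\|\nabla m\|^2+1.$$
The resulting bound on $M$ is trivial if $M\le0$. Letting $\delta$ decrease to $C_1\|\tau\|(1+\|\nabla m\|)$ gives \eqref{capineq}.
\end{proof}

\begin{Pro}\label{occ}
Let $\eta,\kappa\in(0,\infty)$. For every $T>0$ and every $(m,u)\in\mathcal A(T,E)$,
$$\big|\{t\in(0,T):D_\kappa(m(t))>\eta\}\big|\le C(\Omega)\,\eta^{-4}(1+E_*)^2e^{(E_*+2)/\kappa}.$$
\end{Pro}
\begin{proof}
Suppose that $D_\kappa(m(t))>\eta$. Take $p$ from Theorem \ref{CAP} and put $A=\{|m(t)-p|\ge\eta|\Omega|^{-1/2}\}$. The pattern equal to $m(t)$ on $A$ and to $p$ elsewhere is within distance $\eta$ of $m(t)$. It therefore does not lie in $X_\kappa$, so $\capa A>\kappa$. By \eqref{capineq} and the first bound in \eqref{energy},
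$$\|\tau(m(t))\|^2\ge c(\Omega)\,\eta^4(1+E_*)^{-1}e^{-(E_*+2)/\kappa}.$$
The second bound in \eqref{energy} now gives the claim.
\end{proof}

\subsection{Patterns of Bounded Capacity}
\begin{Lem}\label{X}
\begin{enumerate}
\item[(i)] Let $\kappa_j\to\kappa<\infty$ and $v_j\in X_{\kappa_j}$. There are $p\in\mathbb S^2$ and $h\in H^1_0(\Omega)$ with $\|\nabla h\|^2\le\kappa$ such that, along a subsequence, $v_j\to p$ a.e. outside $A=\{h\ge1\}$. In particular, $\capa A\le\kappa$.
\item[(ii)] For $\mu\in L^2(\Omega;\mathbb R^3)$, the infimum $D_\kappa(\mu)$ is attained and is a continuous function of $\kappa\in[0,\infty]$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Choose $p_j\in\mathbb S^2$ and $h_j\in H^1_0(\Omega)$ with $h_j\ge1$ a.e. on $\{v_j\ne p_j\}$ and $\|\nabla h_j\|^2\le\kappa_j+1/j$. Along a subsequence, $p_j\to p$, and $h_j\to h$ weakly in $H^1_0$ and a.e. For a.e. $x$ with $h(x)<1$, we have $v_j(x)=p_j$ for large $j$.

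(ii) Let $\hat\mu=\mu/|\mu|$, with $\hat\mu=e_3$ where $\mu=0$. This pattern attains $D_\infty(\mu)$. Now let $\kappa_j$ be nonincreasing with limit $\kappa<\infty$. Apply (i) to $v_j\in X_{\kappa_j}$ with $\|v_j-\mu\|\le D_{\kappa_j}(\mu)+1/j$. By Fatou's lemma, the pattern $v=\hat\mu\mathbf 1_A+p\mathbf 1_{\Omega\setminus A}\in X_\kappa$ satisfies $\|v-\mu\|\le\lim D_{\kappa_j}(\mu)$. This proves attainment and continuity from the right.

For continuity from the left, it suffices to approximate each $v\in X_\kappa$, $\kappa>0$, by patterns with $\mathcal C<\kappa$. If $\kappa=\infty$, we make $v$ constant near $\partial\Omega$. Otherwise we may take $\Omega=\mathbb D$. Let $p,h$ be given by (i) with $v_j=v$. For $r<1$, put $v_r(z)=v(z/r)$ and $h_r(z)=h(z/r)$ for $|z|<r$, extended by $p$ and $0$. Then $v_r\to v$ in $L^2$ as $r\to1$.

Let $k_r=\min\{1,\log|z|/\log r\}$. For $0<t<1$, the function $(1-t)h_r+tk_r$ is at least one a.e. on $\{v_r\ne p\}$. Since $\nabla h_r\cdot\nabla k_r=0$ a.e.,
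$$\mathcal C(v_r)\le(1-t)^2\kappa+t^2\|\nabla k_r\|^2,$$
and this is less than $\kappa$ for small $t$.
\end{proof}

\section{Construction of the Controls}

By Lemma \ref{basic}, it is enough to construct paths and estimate their costs.

\subsection{Almost Stationary States}
A \emph{datum} of degree $d\ge1$ is a quadruple $\xi=(R,P,b,\rho)$. Here $R\in SO(3)$, $P$ is a complex polynomial in $\phi$, $0<\rho<1$, and
$$b=\prod_{k=1}^d\frac{\phi-a_k}{1-\bar a_k\phi},\qquad a_k\in\mathbb D.$$
To a datum we associate the number and the pattern
$$c(\xi)=\frac{2\pi d}{\log(1/\rho)},\qquad
v_\xi=\begin{cases}R\,\Pi(P)&\text{where }|b|<\rho,\\-Re_3&\text{elsewhere.}\end{cases}$$
Neither changes when $(b,\rho)$ is replaced by $(b^k,\rho^k)$. Hence finitely many data can always be given the same degree.

\begin{Lem}\label{dense}
If $\mathcal C(v)<\kappa<\infty$ and $\varepsilon>0$, there is a datum $\xi$ with $c(\xi)<\kappa$ and $\|v_\xi-v\|<\varepsilon$.
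\end{Lem}
\begin{proof}
We may take $\Omega=\mathbb D$ and $\phi(z)=z$. Choose $p$ and $h\in H^1_0$ with $\|\nabla h\|^2<\kappa$ and $h\ge1$ a.e. on $A=\{v\ne p\}$. Multiply $h$ by a number slightly larger than one and approximate it in $H^1_0$. This gives $\tilde h\in C_c^\infty(\mathbb D)$ with $\|\nabla\tilde h\|^2<\kappa$, such that the compact set $K=\{\tilde h\ge1\}$ covers $A$ up to a set of arbitrarily small measure.

We claim that $b$ and $\rho$ can be chosen so that $c(\xi)<\kappa$ and $\{|b|<\rho\}$ covers $K$ up to arbitrarily small measure. This is trivial if $|K|=0$. Otherwise we use the capacitary measure of $K$ (see \cite[Section II.5]{ST}). It is a positive measure $\varpi$ on $K$, of mass $c\le\|\nabla\tilde h\|^2$, such that
$$\int_Kg_a(z)\,d\varpi(a)=1\ \text{ for a.e. }z\in K,\qquad g_a(z)=\frac1{2\pi}\log\Big|\frac{1-\bar az}{z-a}\Big|.$$
The map $a\mapsto g_a$ is continuous from $K$ to $L^1(\mathbb D)$. So the potential of $\varpi$ is an $L^1$ limit of sums
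$$\frac cd\sum_{k=1}^dg_{a_k}=-\frac c{2\pi d}\log|b|.$$
Fix $c'\in(c,\kappa)$ and put $\rho=e^{-2\pi d/c'}$, so that $c(\xi)=c'$. The set $\{|b|<\rho\}$ is the set where the sum exceeds $c/c'<1$. The claim follows.

Choose $R$ with $-Re_3=p$. Up to a small $L^2$ error, $R^{-1}v$ takes a constant value different from $-e_3$ on each of finitely many disjoint closed squares that nearly fill $\mathbb D$. The complement of their union is connected. By Runge's theorem, there is a polynomial $P$ for which $\|R\,\Pi(P)-v\|$ is as small as we wish. Finally,
\[\|v_\xi-v\|^2\le\|R\,\Pi(P)-v\|^2+4\big|A\setminus\{|b|<\rho\}\big|.\qedhere\]
\end{proof}

For a datum $\xi$ and $n\ge1$, define
\begin{equation}\label{Q}
F=(b/\rho)^n,\qquad q=|b|^{2n},\qquad V=\frac{F+(1-q)^2P}{1+q},\qquad Q_n[\xi]=R\,\Pi(V).
\end{equation}
The harmonic map $\Pi(F+P)$ violates the Neumann condition by an amount of order $n\rho^n$. The factors containing $q$ restore this condition while producing a tension field of order only $n^2\rho^{2n}$. This square is needed for the sharp exponent.

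\begin{Lem}\label{states}
The map $Q_n[\xi]$ is smooth on $\bar\Omega$, satisfies the Neumann condition, and tends to $v_\xi$ in $L^2$ as $n\to\infty$. Let $\xi(s)$, $0\le s\le1$, be a smooth curve of data of fixed degree, with $\deg P$ bounded. Then the derivatives of $Q_n=Q_n[\xi(s)]$ of order $k$ in $(x,s)$ are bounded by $C_kn^k$, and
\begin{equation}\label{tension}
|\tau(Q_n)|+n^{-1}|\nabla\tau(Q_n)|\le Cn^2\rho^{2n},
\end{equation}
with constants independent of $n$ and $s$.
\end{Lem}
\begin{proof}
Near a boundary point write $b=e^{-y+i\vartheta}$. On $\partial\Omega$ we have $y=0$, hence $\partial_\nu\vartheta=0$ by the Cauchy-Riemann equations. Now $F/(1+q)=\frac12\rho^{-n}e^{in\vartheta}\sech ny$, and $(1-q)^2$ vanishes to second order on $\partial\Omega$. Thus $\partial_\nu V=0$. Moreover, $V\to P$ where $|b|<\rho$ and $V\to\infty$ where $|b|>\rho$. This gives the convergence to $v_\xi$.

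We write $f=\mathcal O(g)$ if, for each $k\ge0$, the derivatives of $f$ of order $k$ are bounded pointwise by $C_kn^kg$. Such bounds can be multiplied. If $f=\mathcal O(g)$ and $|f|\ge cg$, then $1/f=\mathcal O(1/g)$. Put $\Lambda=1+|F|$ and $\sigma=\rho^{2n}$. Since $|b/\rho|^j\le\Lambda$ for $0\le j\le n$,
$$F=\mathcal O(\Lambda),\qquad q=\sigma F\bar F=\mathcal O(\sigma\Lambda^2),\qquad\sigma\Lambda^2\le4.$$
Hence $V=\mathcal O(\Lambda)$. Also $1+|V|\ge c\Lambda$, so the bounds on $D^j\Pi$ give $Q_n=\mathcal O(1)$.

Let $K_0=1+2\sup|P|$. Where $|F|\le K_0$, we have $V=F+P+\mathcal O(\sigma)$. Since $F+P$ is holomorphic, $\mathcal L(V)=\mathcal O(n^2\sigma)$ there.

Where $|F|\ge K_0$, the functions $F$, $F+P$ and $G=F+(1-q)^2P$ all have modulus comparable to $\Lambda$. There $W=1/V=(1+q)/G=\mathcal O(1/\Lambda)$, and
$$W=\frac1{F+P}+\sigma\bar F+\frac{q(2-q)P}{G(F+P)}-\frac{q(1-q)^2P}{GF}.$$
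The first term is holomorphic, the second is antiholomorphic, and the last two are $\mathcal O(\sigma)$. Thus $\Delta W=\mathcal O(n^2\sigma)$, $W_{\bar z}=\mathcal O(n\sigma\Lambda)$ and $W_z=\mathcal O(n/\Lambda)$. Consequently $\mathcal L(W)=\mathcal O(n^2\sigma)$. In both regions, \eqref{L} gives \eqref{tension}.
\end{proof}

\subsection{The Profile of an Entering Wall}
The states $Q_n[\xi]$ will be reached by pushing a wall in through the boundary. We first treat the model of maps $\Pi(e^{i\theta}w(y,s))$ on the half cylinder $y>0$, with time variable $s$. We take $w$ to be even in $y\in\mathbb R$, denote $\partial_y$ by a prime, and set
\begin{gather*}
\mathcal T(w)=w''-w-\frac{2\bar w(w'^2-w^2)}{1+|w|^2},\qquad
\mathcal E(w)=\int_0^\infty\frac{4(|w'|^2+|w|^2)}{(1+|w|^2)^2}\,dy,\\
\ell[w]=\frac2{1+|w|^2}\Big|\frac{1-i}2w_s-\mathcal T(w)\Big|.
\end{gather*}
The \emph{action} of $w$ is the integral of $\ell[w]^2$ over $y>0$ and over its time interval. For $w_\lambda=\lambda\sech y$ with $\lambda>0$, we have
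\begin{equation}\label{sech}
\mathcal T(w_\lambda)=-\frac2{\lambda^2}\,\frac{w_\lambda^3}{1+w_\lambda^2},\qquad\mathcal E(w_\lambda)<4.
\end{equation}
The identity follows from $w_\lambda''-w_\lambda=-2\lambda\sech^3y$ and $w_\lambda'^2-w_\lambda^2=-\lambda^2\sech^4y$. The inequality follows from
$$\frac14\mathcal E(w_\lambda)=\int_0^\infty\frac{\lambda^2(\sinh2y+e^{-2y})}{(\cosh^2y+\lambda^2)^2}\,dy\le\frac{\lambda^2}{1+\lambda^2}+\frac{\lambda^2}{2(1+\lambda^2)^2}<1.$$

\begin{Lem}\label{profile}
Let $\varepsilon>0$. For every sufficiently large $L$ there is a function
$$w(y,s)=\lambda(s)\sech y+w_c(y,s)$$
whose action on $0<s<2L$ is less than $4+\varepsilon$. Here $\lambda$ is smooth, $\lambda=0$ for $s\le0$, $\lambda=L$ for $s\ge2L$, and $w_c\in C_c^\infty(\mathbb R\times(0,2L))$ is even in $y$.
\end{Lem}
\begin{proof}
Fix $\lambda_0\ge1$ with $36/\lambda_0<\varepsilon/2$.

\noindent Step 1: \textit{The flow with opposite precession}

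Consider on $\mathbb R$ the problem
$$\psi_s=(1-i)\mathcal T(\psi)=(1-i)(\psi''-\psi)+\mathcal N(\psi),\qquad\psi(0)=w_{\lambda_0}.$$
The nonlinearity $\mathcal N:H^2\to W^{1,1}$ is Lipschitz on bounded sets, and
\begin{equation}\label{tame}
\|\mathcal N(\psi)\|_{W^{1,1}}\le C(\|\psi\|_{H^1})\|\psi\|_{H^2}.
\end{equation}
The linear semigroup is convolution with a Gaussian of $H^1$ norm at most $Cs^{-3/4}$. It therefore maps $W^{1,1}$ to $H^2$ with such a bound. The contraction principle gives a local even solution, continuous in $H^2$ and $C^1$ in $L^2$. Integration by parts yields
\begin{equation}\label{diss}
\frac d{ds}\mathcal E(\psi)=-\int_0^\infty\frac{8|\mathcal T(\psi)|^2}{(1+|\psi|^2)^2}\,dy.
\end{equation}
Integrating the derivative of $|\psi|^2/(1+|\psi|^2)$ from $y\ge0$ to infinity, we find
$$\frac{4|\psi|^2}{1+|\psi|^2}\le\mathcal E(\psi)\le\mathcal E(w_{\lambda_0})<4.$$
Thus $\psi$ is uniformly bounded in $L^\infty$, and then in $H^1$. By \eqref{tame} and the singular Gronwall inequality, the solution is global.

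\noindent Step 2: \textit{Decay along a sequence of times}

By \eqref{diss}, there are times $s_k$ such that $\psi_k=\psi(s_k)$ satisfies $\mathcal T(\psi_k)\to0$ in $L^2$. Since
$$\|\psi_k''\|_{L^2}\le C+C\|\psi_k'\|_{L^4}^2\le C+C\|\psi_k''\|_{L^2}^{1/2},$$
the sequence is bounded in $H^2$. Let $y_k$ be a maximum point of $|\psi_k|$. Along a subsequence, $\psi_k(\cdot+y_k)$ converges weakly in $H^2$ and in $C^1_{\rm loc}$ to some $\chi\in H^2(\mathbb R)$. Then $\mathcal T(\chi)=0$, and $|\chi|$ is maximal at $0$. Differentiation shows that
$$\frac{(\chi'+\chi)\,\overline{(\chi'-\chi)}}{(1+|\chi|^2)^2}$$
is constant. Being integrable, it vanishes. Hence $\chi'(0)=\pm\chi(0)$, and $0=\operatorname{Re}(\bar\chi\chi')(0)=\pm|\chi(0)|^2$. Therefore $\|\psi_k\|_{L^\infty}\to0$. The definition of $\mathcal T$ then gives $\psi_k''-\psi_k\to0$ in $L^2$, that is, $\psi_k\to0$ in $H^2$.

\noindent Step 3: \textit{Time reversal and smoothing}

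We concatenate three curves. The first is the segment from $0$ to $\psi_k$, run in unit time. We fix $k$ so large that its action is less than $\varepsilon/2$.

The second is $w(s)=\psi(s_k-s)$, $0\le s\le s_k$, which ends at $w_{\lambda_0}$. Along it, $\frac{1-i}2w_s-\mathcal T(w)=(i-1)\mathcal T(w)$. By \eqref{diss}, its action is $\mathcal E(w_{\lambda_0})-\mathcal E(\psi_k)<4$.

The third is $w_\lambda$, with $\lambda$ increasing at unit speed from $\lambda_0$ to $L$. By \eqref{sech},
$$\int_0^\infty\ell[w]^2dy\le4(\lambda^{-1}+2\lambda^{-2})^2\le36\lambda^{-2},$$
so its action is at most $36/\lambda_0$.

For large $L$ the total duration is less than $2L$. We make it equal to $2L$ by first waiting at $0$. The resulting curve has action less than $4+\varepsilon$ and belongs to
$$Y=L^2(0,2L;H^2(\mathbb R))\cap H^1(0,2L;L^2(\mathbb R)).$$
The action is continuous on $Y$, because $Y$ embeds in $C([0,2L];H^1)$ and in $L^4(0,2L;W^{1,4})$. Take any smooth $\lambda(s)$ with the required end values. The difference between our curve and $\lambda(s)\sech y$ vanishes at $s=0$ and $s=2L$. It is therefore a limit in $Y$ of even functions in $C_c^\infty(\mathbb R\times(0,2L))$, and a sufficiently close one serves as $w_c$.
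\end{proof}

\subsection{Writing and Holding Patterns}
Write $\phi=e^{-y+i\theta}$. Away from the zero of $\phi$, the functions $(y,\theta)$ are conformal coordinates, with
$$|\nabla y|^2=|\nabla\theta|^2=\beta:=|\phi'/\phi|^2,\qquad dx=\beta^{-1}dy\,d\theta.$$
For the datum $\xi_0=(\mathrm{Id},0,\phi^d,e^{-d})$ and $N=nd$, formula \eqref{Q} becomes
$$Q_n[\xi_0]=\Pi\big(\tfrac12e^Ne^{iN\theta}\sech Ny\big).$$

\begin{Pro}\label{write}
Let $d\ge1$ and $\varepsilon>0$. For all large $n$ there is a path from $m_0$ to $Q_n[\xi_0]$ of cost at most $(8\pi+\varepsilon)N$. Its duration is at most $CN$ and its gradient cost at most $CN^7$, with $C$ independent of $n$.
\end{Pro}
\begin{proof}
\noindent Step 1: \textit{From $m_0$ to the uniform state $e_3$}

Let $g$ solve the linear heat equation with Neumann condition and initial value $m_0$. For a short time $|g|\ge1/2$, so $g/|g|$ is a path from $m_0$ to a smooth map.

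Transfer this map to $\mathbb D$ and put $\zeta(z)=z(3-|z|^2)/2$. Compose the map first with $(1-t)z+t\zeta(z)$ and then with $(1-t)\zeta(z)$, $0\le t\le1$. The first family is radial and fixes the unit circle. The second has zero radial derivative on the circle. Both therefore give paths, and we arrive at a constant, which we rotate to $e_3$. This step does not depend on $N$.

\noindent Step 2: \textit{Entry of the wall}

Choose a smooth function $\omega>0$ on $\bar\Omega$ with $\omega=\beta$ and $\partial_\nu\omega=0$ on $\partial\Omega$. Let $w$ be given by Lemma \ref{profile} for some $\varepsilon'>0$ and large $L$. Put $m=\Pi(Z)$, where
$$Z=e^{iN\theta}w(Ny,s),\qquad s=N^2\omega(x)t,\qquad0\le t\le\frac{2L}{N^2\min\omega}.$$
The factor $\omega$ adapts the speed to the local thickness of the wall. On $\{y\ge1\}$ and for large $N$, we have $Z=2\lambda(s)\phi^N/(1+|\phi|^{2N})$. This is smooth, and exponentially small in $N$ together with its derivatives. On $\partial\Omega$ we have $\partial_\nu Z=0$, since $\partial_\nu\theta=\partial_\nu\omega=0$ and $w$ is even. Hence $m$ is a path from $e_3$ to $\Pi(Le^{iN\theta}\sech Ny)$.

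The spatial derivatives of $s$ are bounded independently of $N$, and $w$ and all its derivatives are $O(e^{-y})$. On $\{y\le1\}$ we obtain
$$Z_t=N^2\omega e^{iN\theta}w_s,\qquad\mathcal L(Z)=N^2\beta e^{iN\theta}\mathcal T(w)+O(Ne^{-Ny}).$$
Since $|\beta-\omega|\le Cy$ there, \eqref{U} gives
$$|U[m]|\le N^2\omega\,\ell[w](Ny,s)+CNe^{-Ny/2}.$$
The square of the last term has space-time integral $O(1/N)$. In the first term we change variables to $(Ny,\theta,s)$ and use $\omega/\beta\le1+Cy$. The variable $s$ stays below $C_1L$, where $C_1=2\max\omega/\min\omega$. For $s\ge2L$, \eqref{sech} gives $\int_0^\infty\ell[w]^2dy\le16L^{-4}$. The cost of this step is therefore at most
\begin{equation}\label{cost2}
2\pi N\big(4+\varepsilon'+16C_1L^{-3}\big)+O(1)\qquad\text{as }N\to\infty.
\end{equation}
Also $|\partial_x^k\partial_t^jZ|\le C_{jk}N^{k+2j}$, whence $|\nabla U[m]|\le CN^3$.

\noindent Step 3: \textit{Moving the wall inside}

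Let $Z=\lambda(t)e^{iN\theta}\sech Ny$, where $\lambda$ now increases from $L$ to $e^N/2$ according to $\dot\lambda=N^2+\lambda$. This takes time at most $N$. By \eqref{sech}, $|\mathcal L(Z)|\le2N^2\beta\lambda^{-2}|Z|$. As $N^2\lambda^{-2}\le\dot\lambda/\lambda$,
$$\|U[m]\|^2\le\Big(\frac{\dot\lambda}\lambda\Big)^2\int_\Omega(1+2\beta)^2\frac{4|Z|^2}{(1+|Z|^2)^2}\,dx\le\frac{C_2}N\Big(\frac{\dot\lambda}\lambda\Big)^2,$$
where $C_2$ depends only on $\Omega$ and $\phi$. For the last inequality we used $\mathcal E(w_\lambda)<4$ on $\{y\le2\}$. On $\{y\ge2\}$ we used that $\beta$ is comparable to $e^{2y}$ and that $|Z|\le e^{N(1-y)}$. The cost of this step is at most
\begin{equation}\label{cost3}
\frac{C_2}N\int_L^{e^N}\Big(\frac{N^2}\lambda+1\Big)\frac{d\lambda}\lambda\le\frac{C_2N}L+C_2.
\end{equation}

The function $Z$ is of the form \eqref{Q} with $P=0$, $b=\phi^d$ and $\rho=(2\lambda)^{-1/n}\in[e^{-d},1)$. As in the proof of Lemma \ref{states}, $|\partial_x^kZ|\le C_kN^k(1+|Z|)$. Moreover $Z_t=(\dot\lambda/\lambda)Z$ with $\dot\lambda/\lambda\le2N^2$. Thus $|\nabla U[m]|\le CN^3$ in this step too.

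The bounds on the duration and the gradient cost follow. For the cost, add \eqref{cost2} and \eqref{cost3}, and choose first $\varepsilon'$ small, then $L$ large, and finally $N$ large.
\end{proof}

The next result shows that the wall has to be paid for only once. Afterwards it can be moved, and the pattern rewritten, at negligible cost.

\begin{Pro}\label{hold}
Let $0<\kappa<\infty$, $\varepsilon>0$ and $0=s_0<\dots<s_k=1$. Let $v_1,\dots,v_k$ be patterns with $\mathcal C(v_j)<\kappa$. For all large $T$ there is $(m,u)\in\mathcal A(T,\kappa\log T)$ such that $\int_0^T\|u\|_{H^1(\Omega)}^2dt\le C(\log T)^7$ and
$$\|m(t)-v_j\|\le\varepsilon\qquad\text{for }s_{j-1}T+C(\log T)^3\le t\le s_jT,\quad j=1,\dots,k.$$
The constant $C$ is independent of $T$.
\end{Pro}
\begin{proof}
By Lemma \ref{dense}, there are data $\xi_1,\dots,\xi_k$ of a common degree $d$ with $\|v_{\xi_j}-v_j\|<\varepsilon/2$ and $c(\xi_j)<\kappa$. Fix $\kappa_1$ with $\max_jc(\xi_j)<\kappa_1<\kappa$, and set
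$$n=\Big\lceil\frac{\kappa_1\log T}{8\pi d}\Big\rceil.$$
We first steer $m_0$ to $Q_n[\xi_0]$. By Proposition \ref{write}, this can be done for large $T$ at cost at most $\frac12(\kappa_1+\kappa)\log T$.

Two data of degree $d$ can be joined by a smooth curve $\xi(s)$: move the zeros $a_k$, the polynomial and $\rho$ linearly, and move $R$ in $SO(3)$. Along this curve $\rho$ stays away from $1$. By Lemma \ref{states}, the path $Q_n[\xi(t/n^3)]$, $0\le t\le n^3$, satisfies $|U|\le Cn^{-2}$ and $|\nabla U|\le Cn^{-1}$. Its cost is $O(1/n)$ and its gradient cost is $O(n)$. We use such a path to pass from $\xi_0$ to $\xi_1$ at once, and from $\xi_{j-1}$ to $\xi_j$ starting at time $s_{j-1}T$ for $j\ge2$.

At all other times we keep $m=Q_n[\xi_j]$ fixed, so that $U[m]=-\tau(Q_n[\xi_j])$. By \eqref{tension}, the cost and the gradient cost of such a phase are at most
$$CTn^6\rho_j^{4n}=CTn^6e^{-8\pi nd/c(\xi_j)}\le Cn^6\,T^{1-\kappa_1/c(\xi_j)}\to0.$$
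Hence $u=U[m]$ satisfies the required bounds for large $T$. Finally, $Q_n[\xi_j]\to v_{\xi_j}$ in $L^2$.
\end{proof}

\section{Long-Time Behaviour of the Control Problem}

\begin{proof}[Proof of Theorem \ref{RET}]
(i) Choose $\kappa'\in(\mathcal C(v),\kappa)$. Proposition \ref{hold}, applied with $\kappa'$, $k=1$ and $T=e^{E/\kappa'}$, gives $T_\varepsilon(v,E)\ge T/2\ge e^{E/\kappa}$ for large $E$.

(ii) Choose $\kappa'\in(\kappa,\mathcal C(v))$. Then $D_{\kappa'}(v)>0$ by Lemma \ref{X}(ii). Let $\varepsilon<D_{\kappa'}(v)/2$. If $\|m(t)-v\|\le\varepsilon$, then $D_{\kappa'}(m(t))>\varepsilon$. By Proposition \ref{occ},
$$T_\varepsilon(v,E)\le C\varepsilon^{-4}(1+E_*)^2e^{(E_*+2)/\kappa'},$$
which is at most $e^{E/\kappa}$ for large $E$.
\end{proof}

\begin{Rem}
The exponent in \eqref{capineq} is sharp. If it could be multiplied by a fixed factor less than one, the proof of (ii) would contradict (i) for every pattern with $0<\mathcal C(v)<\infty$.
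\end{Rem}

\begin{proof}[Proof of Theorem \ref{OCP}]
\noindent Step 1: \textit{The lower bound in \eqref{limit}}

We have $2\mathcal J/T\ge\int_0^1\|m(Ts)-\mu(s)\|^2ds$, which settles the case $\kappa=\infty$. Let $\kappa<\kappa'<\infty$. For each $\eta>0$, Proposition \ref{occ} shows that $D_{\kappa'}(m(t))\le\eta$ outside a set of times of measure $o(T)$. Since $D_{\kappa'}$ is bounded on patterns,
\begin{equation}\label{close}
\int_0^1D_{\kappa'}(m(Ts))^2ds\to0,\qquad\text{uniformly over }\mathcal A(T,E).
\end{equation}
Moreover,
\begin{equation}\label{tri}
\|m(Ts)-\mu(s)\|\ge D_{\kappa'}(\mu(s))-D_{\kappa'}(m(Ts)).
\end{equation}
Therefore $\liminf T^{-1}\inf\mathcal J\ge\frac12\int_0^1D_{\kappa'}(\mu(s))^2ds$. We let $\kappa'\downarrow\kappa$ and use Lemma \ref{X}(ii) and monotone convergence.

\noindent Step 2: \textit{The upper bound in \eqref{limit}}

Let $\varepsilon>0$. Choose a function within distance $\varepsilon$ of $\mu$ in $L^2(0,1;L^2(\Omega))$ that takes a constant value $\mu_j\in L^2(\Omega)$ on each interval $(s_{j-1},s_j)$ of a finite partition.

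Suppose that $\kappa>0$. By Lemma \ref{X}(ii), there are $\kappa''<\kappa$ and patterns $v_j$ with $\mathcal C(v_j)<\kappa''$ and $\|v_j-\mu_j\|\le D_\kappa(\mu_j)+\varepsilon$. Apply Proposition \ref{hold} with $\kappa''$. The resulting pair lies in $\mathcal A(T,E)$ for large $T$. The terminal term, the control term and the transition periods contribute $o(T)$ to $\mathcal J$. Since $D_\kappa$ is $1$-Lipschitz,
$$\limsup_{T\to\infty}\Big(\frac2T\mathcal J(m,u)\Big)^{1/2}\le\Big(\int_0^1D_\kappa(\mu(s))^2ds\Big)^{1/2}+4\varepsilon.$$

If $\kappa=0$, we take for $v_j$ a constant pattern nearest to $\mu_j$. We use the path from Step 1 of Proposition \ref{write}, followed by uniform rotations of unit duration between the constants $v_j$. Both costs are bounded independently of $T$. The pair is admissible because $E\to\infty$, and the same estimate holds.

This proves \eqref{limit}. The last assertion of (i) follows because $D_\kappa$ is attained.

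\noindent Step 3: \textit{Static targets}

For $|\mu|=|p|=1$ we have $\frac12|\mu-p|^2=1-\mu\cdot p$. Hence \eqref{shape} equals $\frac12D_\kappa(\mu)^2$, and it is attained by Lemma \ref{X}(ii).

Let $T_j\to\infty$ and $v_j(s)=m^{T_j}(T_js)$. By \eqref{close} and a diagonal argument, there are $\kappa_j\downarrow\kappa$ such that $D_{\kappa_j}(v_j(\cdot))\to0$ in $L^2(0,1)$. Put $f_j(s)=\|v_j(s)-\mu\|$. By \eqref{tri} and Lemma \ref{X}(ii), $\liminf\int_0^1f_j\,ds\ge D_\kappa(\mu)$. By near optimality, $\limsup\int_0^1f_j^2ds\le D_\kappa(\mu)^2$. Thus $f_j\to D_\kappa(\mu)$ in $L^2(0,1)$. Along a subsequence, for a.e. $s$,
$$D_{\kappa_j}(v_j(s))\to0,\qquad\|v_j(s)-\mu\|\to D_\kappa(\mu).$$

Fix such an $s$, and apply Lemma \ref{X}(i) to nearest points to $v_j(s)$ in $X_{\kappa_j}$. Every subsequence has a further subsequence along which $v_j(s)\to p$ in $L^2(\Omega\setminus A)$, for some $p$ and $A$ with $\capa A\le\kappa$. Then
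$$D_\kappa(\mu)^2=\int_{\Omega\setminus A}|p-\mu|^2dx+\lim_{j\to\infty}\int_A|v_j(s)-\mu|^2dx.$$
The first integral is already at least $D_\kappa(\mu)^2$. So $(A,p)$ minimizes \eqref{shape}, and $v_j(s)\to\mu$ in $L^2(A)$. Consequently $\dist_{L^2}(v_j(s),\Sigma)\to0$ for a.e. $s$. Since the sequence $T_j$ was arbitrary, dominated convergence gives (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{BP} A.A. Belavin and A.M. Polyakov, Metastable states of two-dimensional isotropic ferromagnets, JETP Lett. 22 (1975).
\bibitem{BGL} Z. Brze\'zniak, F. Gu and L. Li, Exit times and profiles for the one-dimensional stochastic Landau-Lifshitz-Gilbert equation, arXiv:2610.34823.
\bibitem{BHL} Z. Brze\'zniak, E. Hausenblas and L. Li, Quasipotential for the ferromagnetic wire governed by the 1D Landau-Lifshitz-Gilbert equations, J. Differential Equations 267 (2019).
\bibitem{CF} G. Carbou and P. Fabrie, Regular solutions for Landau-Lifschitz equation in a bounded domain, Differential Integral Equations 14 (2001).
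\bibitem{CX} J.-M. Coron and S. Xiang, Global controllability to harmonic maps of the heat flow from a circle to a sphere, arXiv:2402.08990.
\bibitem{CCFP} R. C\^ote, C. Court\`es, G. Ferri\`ere and Y. Privat, Minimal time of magnetization switching in small ferromagnetic ellipsoidal samples, arXiv:2301.03839.
\bibitem{DKPS} T. Dunst, M. Klein, A. Prohl and A. Sch\"afer, Optimal control in evolutionary micromagnetism, IMA J. Numer. Anal. 35 (2015).
\bibitem{Go} A.A. Gonchar, Zolotarev problems connected with rational functions, Math. USSR-Sb. 7 (1969).
\bibitem{JT} C. Jiao and H.M. Tai, Local exact controllability of Landau-Lifshitz-Gilbert equation, arXiv:2606.18980.
\bibitem{KRV} R.V. Kohn, M.G. Reznikoff and E. Vanden-Eijnden, Magnetic elements at finite temperature and large deviation theory, J. Nonlinear Sci. 15 (2005).
\bibitem{Le} L. Lemaire, Applications harmoniques de surfaces riemanniennes, J. Differential Geom. 13 (1978).
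\bibitem{PS} S. Patnaik and K. Sakthivel, Optimal control of the 2D Landau-Lifshitz-Gilbert equation with control energy in effective magnetic field, arXiv:2309.02786.
\bibitem{PS2} S. Patnaik and K. Sakthivel, Optimal control strategies for the Landau-Lifshitz-Gilbert equation through spatio-temporal control and fixed magnetic field coils, ESAIM Control Optim. Calc. Var. 32 (2026), Art. 33.
\bibitem{ST} E.B. Saff and V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.
\bibitem{To} P. Topping, Repulsion and quantization in almost-harmonic maps, and asymptotics of the harmonic map flow, Ann. of Math. 159 (2004).
\bibitem{X} S. Xiang, Controlled harmonic map heat flow and blow-up from the disk to the sphere, arXiv:2609.10129.
\end{thebibliography}
\end{document}
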